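# One Growth Rate for All Singular Values of Noisy Deep RNN Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a feed-forward or single-layer recurrent network of fixed width, the singular values of the Jacobian typically separate exponentially, so no rescaling stabilizes all of them. We prove that this obstruction can disappear when the gradient crosses time and depth together. Consider a deep recurrent network of fixed width, with bounded transition derivatives, non-degenerate wiring, and gains that cannot be predicted exactly. Arbitrarily small noise with a density provides such gains in tanh, GRU, LSTM and linear networks, with weights tied in time. If the network is stationary in time and depth, and the two grow proportionally, then the expected logarithms of all singular values agree to leading order with one concave function. For these noisy models, that function strictly exceeds the sum of the separate time and depth contributions, which proves an additive explosion from below. Without stationarity, the average logarithm of the condition number is a small fraction of the distance at most scales. We also determine the spectrum of stationary, fully connected stacks of fixed depth. For noisy linear layers with shared weights, we bound the expected logarithm of the condition number by $O(N^{2/3}\log N)$ when time and depth are of order $N$.

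## I. Introduction

Exploding and vanishing gradients are usually analysed through products of matrices [1, 2]. The strongest form of stability, dynamical isometry, asks that every singular value of the product stay close to one [3, 4]. At fixed width it meets a basic obstruction: products of sufficiently generic independent matrices have distinct Lyapunov exponents [5, 6]. Their condition number grows exponentially, so taming the largest singular value makes the others vanish. This separation appears in feed-forward networks (FFN) [7] and in single-layer recurrent networks (1-RNN) [8], where finite-width effects are now well studied [9, 10].

In a deep recurrent network ($d$-RNN), the Jacobian is a sum of exponentially many products, one for each path in the grid of time and depth. Turkoglu et al. [11] estimated the gain of a single cell of this grid. Herranz-Celotti and Rouat [12] counted the paths and identified an additive source of explosion in their upper bound. They also sought a lower bound, which is harder because paths can cancel. They showed that the natural tool, a non-zero super-additive and super-multiplicative matrix function, does not exist. They therefore restricted their lower bound to positive semi-definite matrices, and left the joint stabilization of both bounds for future work.

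We show that, for stationary noisy networks, the two bounds coincide on the exponential scale. The grid has room for many disjoint routes between two distant cells, and each route can carry one direction of the gradient at the top rate. Noise prevents the remaining paths from cancelling these routes.

The closest precedent we know is in the physics of coupled map lattices, where our growth rate is called a velocity-dependent Lyapunov exponent [13]. Cipriani and Politi [14] argued heuristically that all such exponents in a window of fixed size equal the largest one; see also [15]. Theorem 1 is a rigorous statement of this kind, for a window of one cell. Our proof borrows the link between determinants and disjoint paths [16], the comparison of a polynomial with its coefficients [17], and the picture of disjoint near-optimal paths from last-passage percolation [18].

Under the assumptions of Sec. II-B, the contributions are as follows:

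- All singular values of a stationary $d$-RNN Jacobian share one growth rate when time and depth grow proportionally, Sec. II-B;
- The assumptions hold for standard cells with arbitrarily small noise, Sec. II-C;
- In these noisy models the additive explosion reaches even the smallest singular value, Sec. III-A;
- Two scalar factors in the backward pass stabilize both bounds, on the exponential scale, at a chosen ratio of time to depth, Sec. III-B;
- Versions hold without stationarity at most scales, for fully connected stacks at fixed depth, and with a power-law error for shared linear layers, Secs. III-C to III-E.

## II. Why do time and depth together equalize the gradient?

### A. Deep RNN and Notation

We index cells by sites $v=(v_1,v_2)\in\mathbb Z^2$, where $v_2$ is the layer. Write $e_1=(1,0)$, $e_2=(0,1)$ and $|v|=v_1+v_2$. Inequalities between sites are coordinatewise. Before noise is added, the network is

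$$h_v=g(h_{v-e_1},h_{v-e_2},\theta_{v_2})\in\mathbb R^n .$$

This is the model of [12], with $t=|v|$ and $l=v_2$. The transition derivatives are $A_v=\partial h_v/\partial h_{v-e_1}$ and $B_v=\partial h_v/\partial h_{v-e_2}$. The Jacobian $J(u,v)=\partial h_v/\partial h_u$ is zero unless $u\le v$, equals $I$ for $u=v$, and otherwise satisfies

$$J(u,v)=A_vJ(u,v-e_1)+B_vJ(u,v-e_2).$$

Its singular values are $s_1\ge\dots\ge s_n$, and $\kappa=s_1/s_n$ is its condition number. We use the operator norm and write $\log^-s=\max(0,-\log s)$.

A *neuron* is a pair $x=(v,a)$ with $1\le a\le n$. Each has a real random *gain* $\xi_x$, and

$$A_v=D_v\bar A_v,\qquad B_v=D_v\bar B_v,\qquad D_v=\operatorname{diag}(\xi_{(v,1)},\dots,\xi_{(v,n)}).$$

In a tanh network, the gains are the slopes of the activation and $\bar A_v,\bar B_v$ are the weights.

### B. A single exponent

We make three assumptions, with a constant $K\ge1$.

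**(A1) Boundedness.** All $|\xi_x|$, $\|\bar A_v\|$ and $\|\bar B_v\|$ are at most $K$.

**(A2) Unpredictable gains.** We have $\mathbb E\log^-|\xi_x-Z|\le K$ for every real $Z$ that is a measurable function of all the $\bar A_v,\bar B_v$ and all gains other than $\xi_x$.

**(A3) Wiring.** Consider the outgoing and incoming matrices

$$\begin{pmatrix}\bar A_{v+e_1}\\ \bar B_{v+e_2}\end{pmatrix},\qquad \begin{pmatrix}\bar A_v&\bar B_v\end{pmatrix}.$$

Each of their minors is either almost surely zero at every site, or *live*, meaning that $\mathbb E\log^-|\text{minor}|\le K$ at every site. The minors $\det\bar A$, $\bar A_{11}$ and $\bar B_{11}$ are live. The *wiring graph* on $\{1,\dots,n\}$, with an edge $a\to b$ when $\bar A_{ba}$ or $\bar B_{ba}$ is live, is strongly connected.

No independence or positivity is assumed. We call the network *stationary* if the law of $(\bar A_v,\bar B_v,D_v)_{v\in\mathbb Z^2}$ is invariant under translations. In that case subadditivity gives the limits

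$$\lambda_{\rm time}=\lim_{T\to\infty}\tfrac1T\mathbb E\log\|J(0,Te_1)\|,\qquad \lambda_{\rm depth}=\lim_{L\to\infty}\tfrac1L\mathbb E\log\|J(0,Le_2)\| .$$

These are the mean top exponents for time alone and for depth alone. The following is proved in Apps. A and B.

**Theorem 1 (Single exponent).** *Let the network be stationary and satisfy (A1)–(A3). There is a finite concave function $\Lambda$ on $(0,\infty)^2$, homogeneous of degree one, with the following property. As $|v|\to\infty$ with $v_1/v_2$ in a compact subset of $(0,\infty)$,*

$$\mathbb E\log s_k(J(0,v))=\Lambda(v)+o(|v|)\qquad\text{for every }k=1,\dots,n .$$

*In particular, $\mathbb E\log\kappa(J(0,v))=o(|v|)$. If the network is also ergodic, then $\mathbb E\,|\log s_k(J(0,v))-\Lambda(v)|=o(|v|)$. In either case,*

$$\Lambda(d)\ge d_1\lambda_{\rm time}+d_2\lambda_{\rm depth}.\tag{1}$$

Assumption (A2) cannot be dropped. Take all gains equal to one, $\bar A=I$ and $\bar B=\begin{pmatrix}2&1\\1&2\end{pmatrix}$. Then $J(0,v)=\binom{|v|}{v_2}\bar B^{v_2}$ and $\kappa=3^{v_2}$. With independent gains uniform on $[1-\varepsilon,1+\varepsilon]$, the condition number becomes sub-exponential for every $\varepsilon>0$.

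On the other hand, (A3) allows $\bar B$ to have a single non-zero entry. Every path that changes layer then contributes a matrix of rank at most one. Their sum is nevertheless invertible at large distances, with sub-exponential condition number.

### C. Conventional cells with small noise satisfy the assumptions

In the following models, weights, inputs and initial states are uniformly bounded. The noise variables are independent of these and of each other. We write $l=v_2$.

**(N1) Tanh RNN with additive noise.** Here $h_v=\tanh y_v$, where

$$y_v=W_lh_{v-e_1}+V_lh_{v-e_2}+b_l+\varepsilon\zeta_v$$

and $\zeta_v$ is standard Gaussian. The gains are $\xi_x=\tanh'y_x$.

**(N2) Analytic cell with gain and offset noise.** Here

$$h_v=D_v\,g(h_{v-e_1},h_{v-e_2},\theta_l)+\nu_v,$$

where $g$ is real-analytic on the whole space. Gains are uniform on $[1-\varepsilon,1+\varepsilon]$, and the entries of $\nu_v$ are uniform on $[-\varepsilon,\varepsilon]$. The $\theta_l$ are independent with uniformly bounded densities, and the states are assumed to stay bounded. The matrices $\bar A_v,\bar B_v$ are the partial derivatives of $g$.

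**(N3) Linear RNN with multiplicative noise.** Here $h_v=D_v(W_lh_{v-e_1}+V_lh_{v-e_2})$. The gains are i.i.d., bounded, and have a bounded density.

**Proposition 1.** *The following hold at sites at distance at least two from the boundary of the network.*

1. *Models (N1)–(N3) satisfy (A1) and (A2).*
2. *Models (N1) and (N3) satisfy (A3), with every minor live, if the matrices $W_l,V_l$ are independent and Haar orthogonal, or if all their entries are independent with uniformly bounded densities.*
3. *For all small $\varepsilon>0$, the GRU and the LSTM are instances of (N2) that satisfy (A3).*

*Moreover, if the layers are i.i.d., each model has a stationary ergodic regime on $\mathbb Z^2$.*

The proof, in App. C, also defines these regimes. Part 2 covers Glorot uniform initialization, as well as any bounded trained weights after a small uniform perturbation.

## III. Results

### A. The additive explosion reaches every singular value

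Inequality (1) already gives a lower bound of the kind sought in [12]. If $\mathbb E\log|\det A_v|\ge0$ and $\mathbb E\log|\det B_v|\ge0$, then $\lambda_{\rm time},\lambda_{\rm depth}\ge0$, and so $\Lambda\ge0$. Under the assumptions of Theorem 1, this determinant condition therefore needs no positive semi-definiteness. For the models above the inequality is strict.

**Theorem 2 (Additive explosion).** *Consider a stationary regime of (N1), (N2) or (N3) that satisfies (A3). There is $c>0$ such that, for all $d\in(0,\infty)^2$,*

$$\Lambda(d)\ge d_1\lambda_{\rm time}+d_2\lambda_{\rm depth}+c\sqrt{d_1d_2}.$$

Thus tuning time and depth separately to exponent zero gives every singular value a positive exponent. When $d_1/d_2$ is large, the excess is greater than the rate of the number of paths, which is of order $d_2\log(d_1/d_2)$. A square root of this kind is known for last-passage percolation with independent weights [19]. The proof is in App. D.

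### B. Two factors stabilize both bounds

**Corollary 1.** *Under the assumptions of Theorem 1, fix $d\in(0,\infty)^2$. There are $\alpha,\beta\in\mathbb R$ such that, after replacing $A_v,B_v$ by $e^{-\alpha}A_v,e^{-\beta}B_v$, the common exponent is zero in direction $d$ and non-positive throughout $(0,\infty)^2$.*

*Proof.* The new exponent is $\Lambda(y)-\alpha y_1-\beta y_2$. Take $(\alpha,\beta)$ to be a supergradient of $\Lambda$ at $d$. By homogeneity, the supporting plane passes through the origin. QED

For (N3) this rescales the weights. For a nonlinear cell it rescales the backward pass only. For the scalar Pascal recursion, the same recipe gives the factors $d_1/|d|$ and $d_2/|d|$, which correspond to the weights $T/(T+L)$ and $L/(T+L)$ tested in [12].

### C. Stationarity is unnecessary at most scales

The next result applies to a finite network whose inputs and weights have no statistical regularity. It is proved in App. E.

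**Theorem 3 (Most scales).** *Let (A1)–(A3) hold on $[0,2N]^2$. Fix an integer vector $w\ge(1,1)$ and $0<\delta<1/2$. Call an integer $1\le m\le N/|w|$ bad if*

$$\frac1{N^2}\sum_{u\in[0,N)^2}\mathbb E\log\kappa(J(u,u+mw))>\delta m .$$

*Then $\sum_{m\text{ bad}}1/m\le C\delta^{-1}\log(1/\delta)$, where $C$ depends only on $n$, $K$ and $w$.*

The sum of $1/m$ over all scales grows like $\log N$. Bad scales therefore have vanishing logarithmic density.

### D. At fixed depth the layers pool their exponents

**Theorem 4 (Fixed depth).** *Consider layers $0,\dots,L$ that satisfy (A1) and (A2), with every minor live. Suppose that their transition derivatives are jointly stationary and ergodic in time. List the $n$ Lyapunov exponents of the time derivatives of each layer, and sort the combined list as $\mu_1\ge\dots\ge\mu_{n(L+1)}$. Then, for $k=1,\dots,n$,*

$$\tfrac1T\log s_k\big(J(0,(T,L))\big)\to\mu_k\quad\text{in probability as }T\to\infty .$$

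If the layers have the same top exponent, the first $\min(n,L+1)$ singular values all grow at that rate. The derivative of the whole stack is block triangular, as used for example in [20], so it has the combined list as its spectrum. Theorem 4 says that its single bottom-to-top block retains the $n$ largest exponents. The proof is in App. F.

### E. Shared linear layers obey a power-law bound

**Theorem 5 (Rate).** *Consider (N3) with the same deterministic matrices $W,V$ in every layer, satisfying (A3). For every $\gamma>0$ there is $C$ such that, whenever $N=|v|$ is large enough and $v_1,v_2\ge\gamma N$,*

$$\mathbb E\log\kappa(J(0,v))\le CN^{2/3}\log N .$$

The proof is in App. G.

## IV. Discussion and Conclusions

The many paths of a noisy $d$-RNN have two effects. They raise the growth rate above what time and depth give separately, and they give that same rate to every singular value. In the setting of Theorem 1, measuring the norm of the Jacobian therefore determines both bounds on the exponential scale.

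The results have several limits. The width is fixed, the constants depend on it and on the noise, and the construction behind Theorem 1 uses depth at least of order $n^2$. We prove sub-exponential conditioning, which is weaker than bounded conditioning, and we give no formula for $\Lambda$. We treat state-to-state Jacobians, whereas a parameter gradient sums many of them. Gains with atoms, as in ReLU or Bernoulli dropout, violate (A2).

Two questions remain open here. The first is whether random weights alone can replace the noise. The second is the true exponent in Theorem 5, for which the analogy with [18] suggests $1/3$.

## References

[1] Y. Bengio, P. Simard, P. Frasconi. Learning long-term dependencies with gradient descent is difficult. *IEEE Trans. Neural Networks*, 1994.

[2] R. Pascanu, T. Mikolov, Y. Bengio. On the difficulty of training recurrent neural networks. *ICML*, 2013.

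[3] A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

[4] M. Chen, J. Pennington, S. Schoenholz. Dynamical isometry and a mean field theory of RNNs. arXiv:1806.05394.

[5] Y. Guivarc'h, A. Raugi. Frontière de Furstenberg, propriétés de contraction et théorèmes de convergence. *Z. Wahrsch. Verw. Gebiete*, 1985.

[6] I. Gol'dsheid, G. Margulis. Lyapunov indices of a product of random matrices. *Russian Math. Surveys*, 1989.

[7] N. Haas, F. Gatine, A. Cosse, Z. Bouraoui. Why deep Jacobian spectra separate. arXiv:2602.12384.

[8] R. Engelken, F. Wolf, L. Abbott. Lyapunov spectra of chaotic recurrent neural networks. arXiv:2006.02427.

[9] B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. arXiv:1812.05994.

[10] M. Seleznova. How long does infinite width last? Signal propagation in long-range linear recurrences. arXiv:2605.05113.

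[11] M. O. Turkoglu, S. D'Aronco, J. D. Wegner, K. Schindler. Gating revisited: deep multi-layer RNNs that can be trained. arXiv:1911.11033.

[12] L. Herranz-Celotti, J. Rouat. Stabilizing RNN gradients through pre-training. arXiv:2308.12075.

[13] R. Deissler, K. Kaneko. Velocity-dependent Lyapunov exponents as a measure of chaos for open-flow systems. *Phys. Lett. A*, 1987.

[14] P. Cipriani, A. Politi. An open-system approach for the characterization of spatio-temporal chaos. arXiv:nlin/0301003.

[15] A. Kenfack Jiotsa, A. Politi, A. Torcini. Convective Lyapunov spectra. arXiv:1201.4346.

[16] B. Lindström. On the vector representations of induced matroids. *Bull. London Math. Soc.*, 1973.

[17] K. Mahler. On some inequalities for polynomials in several variables. *J. London Math. Soc.*, 1962.

[18] R. Basu, S. Ganguly, A. Hammond, M. Hegde. Interlacing and scaling exponents for the geodesic watermelon in last passage percolation. *Comm. Math. Phys.*, 2022.

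[19] J. Martin. Limiting shape for directed percolation models. *Ann. Probab.*, 2004.

[20] C. Gallicchio, A. Micheli, L. Silvestri. Local Lyapunov exponents of deep echo state networks. *Neurocomputing*, 2018.

[21] J. Cheeger. Quantitative differentiation: a general formulation. *Comm. Pure Appl. Math.*, 2012.

[22] L. Arnold. *Random Dynamical Systems*. Springer, 1998.

[23] H. Hennion. Loi des grands nombres et perturbations pour des produits réductibles de matrices aléatoires indépendantes. *Z. Wahrsch. Verw. Gebiete*, 1984.

[24] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 2009.

# Appendix

## A. Proving a lower bound on the determinant

In this appendix $C$ depends only on $n$ and $K$, and $R$ denotes a non-negative random variable. Both may change from line to line. Put

$$X(u,v)=\log\|J(u,v)\|,\qquad r=(n,n).$$

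Neuron $1$ of a site is its *hub*. *Slice* $t$ consists of the neurons at sites with $|v|=t$. Let $\Phi(t,t')$ be the derivative of slice $t'$ with respect to slice $t$, so that its blocks are the $J(u,v)$. For sets $S,S'$ of equal size in these slices, let $\Delta(S,S')$ be the absolute value of the minor with columns $S$ and rows $S'$.

The first lemma takes the place of the super-multiplicative function that [12] showed not to exist.

**Lemma 1 (Gluing).** *Let $S_0,\dots,S_q$ be sets of $k\le n$ neurons in strictly increasing slices. Then*

$$\Delta(S_0,S_q)\ge e^{-R}\prod_{j=1}^q\Delta(S_{j-1},S_j),\qquad \mathbb ER\le Cq .$$

*Proof.* Expand the signed minor $P$ from $S_0$ to $S_q$ by the Cauchy–Binet formula at every intermediate slice. This gives a finite sum over sequences of $k$-sets, one in each slice. A one-step minor is the product of the gains of its rows and a function of the $\bar A,\bar B$.

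Hence $P$ is a polynomial in the gains, of degree at most one in each. Every monomial contains exactly $k$ gains from each intermediate slice. The monomials that contain all gains of $S_1\cup\dots\cup S_{q-1}$ therefore sum to the product of the signed minors from $S_{j-1}$ to $S_j$.

We select these monomials one gain at a time. Write $P=\xi_xQ+Q'$, where $Q,Q'$ do not involve the variable $\xi_x$. Put $Z=-Q'/Q$ if $Q\ne0$, and $Z=0$ otherwise. By (A1),

$$|P|\ge|\xi_xQ|\cdot|\xi_x-Z|/K .$$

By (A2), the logarithmic loss $\log K+\log^-|\xi_x-Z|$ has mean at most $\log K+K$. The polynomial $\xi_xQ$ again has degree at most one in each gain, so we can repeat this for all $k(q-1)$ gains. QED

We think of a set of neurons as a set of tokens, each advancing one slice per step. A step from $S$ to $S'$ is *legal* if the tokens can be split into ordered groups such that:

- each group leaves a single site through a live minor of its outgoing matrix;
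- each group starts strictly above every layer in which an earlier group ends.

Derivatives never lead to a lower layer. The submatrix of a legal step is therefore block triangular, and its determinant is a product of live minors and gains. By (A3), and by (A2) with $Z=0$, we get $\mathbb E\log^-\Delta(S,S')\le C$. Lemma 1 now gives

$$\mathbb E\log^-\Delta(S,S')\le Cj\quad\text{if }j\text{ legal steps lead from }S\text{ to }S'.\tag{2}$$

A single token can move between hubs in either direction $e_1$ or $e_2$. Together with the bound $\|J(u,v)\|\le(2K^2)^{|v-u|}$, this shows that

$$\mathbb E|X(u,v)|\le C|v-u|\qquad(u\le v).\tag{3}$$

**Lemma 2 (Hub entries).** *Let $u+r\le p\le p'\le v-r$ with $p\ne p'$. Then*

$$\log|J(u,v)_{11}|\ge X(p,p')-R,\qquad \mathbb ER\le C(|p-u|+|v-p'|).$$

*Proof.* The wiring graph has a path of length less than $n$ from $1$ to any $a$. Preceded by steps between hubs, it takes a token legally from $(u,1)$ to $(p,a)$. Similarly, a token can go from $(p',b)$ to $(v,1)$.

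Lemma 1 and (2) give $|J(u,v)_{11}|\ge e^{-R_{ab}}|J(p,p')_{ba}|$, where $\mathbb ER_{ab}$ obeys the stated bound. Take $R=\log n+\sum_{a,b}R_{ab}$. QED

The next lemma spreads the $n$ directions of one site over $n$ distant hubs.

**Lemma 3 (Spreading).** *Let $S$ be the set of all neurons of a site $u$. Let $S'$ consist of $n$ hubs in slice $t$, whose layers differ pairwise by at least two.*

1. *If all their sites are $\ge u+3n^2(1,1)$, then $\mathbb E\log^-\Delta(S,S')\le C(t-|u|)$.*
2. *If all their sites are $\le u-3n^2(1,1)$, then $\mathbb E\log^-\Delta(S',S)\le C(|u|-t)$.*

*Proof.* For part 1 we construct legal steps and apply (2). The tokens still in layer $u_2$ form the *pack*. Let $U\subset\{1,\dots,n\}$ be the neurons that it occupies.

Almost surely, the non-zero minors are exactly the live ones. Since $\bar A$ is invertible, its rows restricted to $U$ span $\mathbb R^U$. Any non-zero row vector can be completed to a basis with such rows. The pack therefore has three kinds of move through live minors:

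- It can wait in its layer.
- If $a\in U$ and $\bar A_{ba}$ is live, it can stay in its layer and occupy a set containing $b$.
- If $a\in U$ and $\bar B_{ba}$ is live, it can release one token to neuron $b$ of the next layer and keep the rest.

We perform $n$ rounds. At the start of a round, the tokens already released sit on hubs in layers $\ge u_2+n+2$, with gaps of at least two. They wait there, using $\bar A_{11}$, during the first two stages below.

*Release.* The wiring graph is strongly connected and has a depth edge. Hence fewer than $n$ live time edges lead from any neuron to the start of a live depth edge. The pack can thus release one token within $n$ steps.

*Return to a hub.* While the pack waits, this token follows a path of length less than $n$ to a hub. It stays in layers $u_2+1,\dots,u_2+n$.

*Climb.* While the pack waits, all released tokens climb $n+1$ layers together, using $\bar B_{11}$. This restores the starting condition.

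The separation between layers makes every step legal, and a round takes at most $3n$ steps. After $n$ rounds, all tokens are on hubs at sites $\le u+3n^2(1,1)$.

Match the tokens with $S'$ in the order of their layers. Let each climb to its target layer and then wait until slice $t$. After $j$ such steps, token $i$ is in layer $\min(l_i+j,l_i')$, where $l_i$ and $l_i'$ are its starting and target layers. Both sequences have gaps of at least two, so these minima do too. The remaining steps are therefore legal.

For part 2, reverse all arrows and transpose. This exchanges outgoing and incoming matrices and preserves (A3). The reversed construction again gives one-step minors that are products of live minors and gains, so Lemma 1 applies as before. QED

We can now run $n$ routes in parallel.

**Lemma 4 (Parallel routes).** *Let $w_1,\dots,w_q\ge0$ be non-zero integer vectors with $|w_j|\le m$, where $m$ is an integer. Suppose that*

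$$v-u=z'+\sum_{j=1}^q(w_j+2r)+z'',\qquad z',z''\ge7n^2m\,(1,1),$$

*with $z',z''\in\mathbb Z^2$. Put $M=m+2n+1$ and, for $0\le i<n$ and $1\le j\le q$,*

$$p_{ij}=u+z'+i(M,-M)+r+\sum_{j'<j}(w_{j'}+2r).$$

*Then*

$$\log|\det J(u,v)|\ge\sum_{i,j}X(p_{ij},p_{ij}+w_j)-R,\qquad \mathbb ER\le C(q+|z'|+|z''|).$$

*Proof.* For $0\le j\le q$, let $S_j$ consist of the hubs at the sites

$$u+z'+i(M,-M)+\sum_{j'\le j}(w_{j'}+2r),\qquad 0\le i<n .$$

These hubs lie in one slice. Apply Lemma 1 to the neurons of $u$, the sets $S_0,\dots,S_q$, and the neurons of $v$. Since $3n^2+nM\le7n^2m$, Lemma 3 bounds the expected loss in the first and last factors by $C(|z'|+|z''|)$.

The displacement from hub $i$ of $S_{j-1}$ to hub $i'$ of $S_j$ is $w_j+2r+(i'-i)(M,-M)$. It has a negative coordinate unless $i=i'$. The submatrix from $S_{j-1}$ to $S_j$ is therefore diagonal, and

$$\Delta(S_{j-1},S_j)=\prod_i\big|J(p_{ij}-r,\;p_{ij}+w_j+r)_{11}\big| .$$

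Apply Lemma 2 to each factor. QED

All sites used in this construction lie between $u$ and $v$. We will combine Lemma 4 with the elementary bound

$$0\le\log\kappa(J)\le\sum_k\log(s_1/s_k)=n\log\|J\|-\log|\det J| .\tag{4}$$

## B. Proving that there is a single exponent

*Proof of Theorem 1.* Put $F(w)=\mathbb EX(0,w)$. For blocks $w_j$ as in Lemma 4, call $z=v-\sum_j(w_j+2r)$ the *slack*. If $z\ge14n^2m(1,1)$, stationarity and Lemma 4 give

$$F(v)\ge\tfrac1n\mathbb E\log|\det J(0,v)|\ge\sum_{j=1}^qF(w_j)-C(q+|z|).\tag{5}$$

Let $d\ge0$ be non-zero. A sequence of pairs $(w,\sigma)$, with $w\ge0$ an integer vector, *approximates* $d$ if $\sigma\to\infty$ and $w/\sigma\to d$. Define $\Lambda(d)$ as the supremum of $\limsup F(w)/\sigma$ over such sequences. This function is homogeneous of degree one, and finite by (3). Also $\Lambda(e_1)\ge\lambda_{\rm time}$ and $\Lambda(e_2)\ge\lambda_{\rm depth}$.

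Let $d=d'+d''$ have positive coordinates, where $d',d''\ge0$ are non-zero. Let $(v,\tau)$ approximate $d$, and fix $0<\eta<1$. Choose $(w',\sigma')$ far along a sequence approximating $d'$, with $F(w')/\sigma'\ge\Lambda(d')-\eta$. Choose $(w'',\sigma'')$ in the same way for $d''$. By going far enough, we ensure that $1/\sigma'+1/\sigma''\le\eta$ and

$$\tfrac\eta2 d\le d-(1-\eta)\Big(\frac{w'+2r}{\sigma'}+\frac{w''+2r}{\sigma''}\Big)\le2\eta d .$$

Use $\lfloor(1-\eta)\tau/\sigma'\rfloor$ copies of $w'$ and $\lfloor(1-\eta)\tau/\sigma''\rfloor$ copies of $w''$. Then $q\le\eta\tau$, and $z/\tau$ tends to the middle expression above. The blocks are fixed, so (5) applies for large $\tau$. Letting first $\tau\to\infty$ and then $\eta\to0$ gives

$$\Lambda(d')+\Lambda(d'')\le\liminf\frac{\mathbb E\log|\det J(0,v)|}{n\tau}\le\limsup\frac{F(v)}\tau\le\Lambda(d).\tag{6}$$

Thus $\Lambda$ is superadditive, and hence concave and continuous, on the open quadrant. Taking $d'=d_1e_1$ and $d''=d_2e_2$ proves (1).

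Taking $d'=d''=d/2$ shows that both ratios in (6) converge to $\Lambda(d)$. By compactness of the set of allowed directions,

$$F(v)=\Lambda(v)+o(|v|),\qquad \mathbb E\log|\det J(0,v)|=n\Lambda(v)+o(|v|).$$

Now (4) gives the claims about expectations.

Finally, suppose that the network is ergodic. Use $d'=d''=d/2$, with the same block $w$ for both. By the mean ergodic theorem, there is $H$ such that the average of $X(p,p+w)$ over any $H\times H$ box of sites $p$ is within $1$ of $F(w)$ in $L^1$.

For large $\tau$, Lemma 4 applies with $z'=\lfloor z/2\rfloor+y$ for every $y\in[0,H)^2$. Averaging its conclusion over $y$ gives

$$\mathbb E\big(nqF(w)-\log|\det J(0,v)|\big)_+\le C(q+|z|).$$

Letting $\tau\to\infty$ and then $\eta\to0$, we obtain $\mathbb E(n\Lambda(v)-\log|\det J(0,v)|)_+=o(|v|)$. The difference inside the brackets has mean $o(|v|)$, so its $L^1$ norm is also $o(|v|)$. To finish, use $|\log s_k-\frac1n\log|\det J||\le\log\kappa$. QED

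## C. Checking the assumptions

*Proof of Proposition 1.* Constants may now depend on the model and on $\varepsilon$. Assumption (A1) follows from boundedness. We repeatedly use $\int_{\mathbb R}\log^-|s|\,ds=2$, which immediately gives (A2) for (N3).

**(A2) for (N1).** Condition on the weights, the inputs, the initial states and all pre-activations other than $y_x$. By the Markov property across slices and Bayes' rule, the density of $y_x$ is proportional to

$$\varphi_\varepsilon(y-\mu)\prod_c\varphi_\varepsilon(y_c-\mu_c(y)).\tag{7}$$

Here $\varphi_\varepsilon$ is the noise density, $c$ runs over the $2n$ neurons fed by $x$, and the means $\mu,\mu_c$ are uniformly bounded.

As $y$ varies, the product over $c$ changes by a factor of at most $\Gamma=\exp(C\sum_c(1+|y_c|))$, and $\mathbb E\Gamma\le C$. The conditional density is thus at most $\Gamma\varphi_\varepsilon(y-\mu)$.

Under $\varphi_\varepsilon(y-\mu)$, the variable $\tanh y$ has a uniformly bounded density. Moreover,

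$$\tanh'y-Z=(\omega-\tanh y)(\omega+\tanh y),\qquad \omega^2=1-Z,\quad\omega\in\mathbb C.$$

Since $|\omega\pm\tanh y|\ge|\operatorname{Re}\omega\pm\tanh y|$, the conditional mean of $\log^-|\xi_x-Z|$ is at most $C\Gamma$. This proves (A2).

**(A2) for (N2).** Condition on the weights, the inputs, the initial states, the earlier slices and all noise except $(\xi_x,\nu_x)$. Every $\bar A_v,\bar B_v$ is then a function of $h_x$, and hence so is $Z$. The pair $(\xi_x,h_x)$ has density at most $1/(4\varepsilon^2)$. If states are bounded by $H_0$, integrating first in $\xi_x$ gives $\mathbb E\log^-|\xi_x-Z|\le H_0/\varepsilon^2$.

**(A3) for (N1) and (N3).** Every minor is a non-zero polynomial in the weights, so Fact 1 of App. H handles bounded densities. For orthogonal weights, any given minor equals $\pm1$ at suitable signed permutation matrices. Their signs can be chosen to lie in any component of $O(n)\times O(n)$. Fact 1 therefore applies on each component.

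**(A3) for (N2).** Each minor is an analytic function of the parameters of at most two layers and of at most three states in one slice. Because of the offset noise, these variables have a uniformly bounded joint density on a bounded set. By Fact 1, each minor is identically zero or live. To prove liveness, it suffices to find one non-zero value anywhere.

We use the cell equations in the appendix of [12]. For the GRU at zero states and biases, $\bar A=I/2+U_h/4$ and $\bar B=W_h/2$. These are arbitrary matrices, so (A3) holds.

For the LSTM, write the state as $(h,c)$, the input from below as $h^{\rm in}$, and the new state as $(h',c')$. At zero states and biases,

$$dc'=\tfrac12(dc+U_c\,dh+W_c\,dh^{\rm in}),\qquad dh'=\tfrac12dc' .$$

Hence the wiring graph is strongly connected, and the first coordinate of $h$ can serve as hub. Next take $U_o=I$, all other parameters zero, $h=0$ and $c=(1,\dots,1)$. Then $\bar A$ is block triangular with diagonal blocks $\frac14\tanh(\frac12)I$ and $\frac12I$. So $\det\bar A$ is live.

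It remains to bound the states. Take $H_0\ge2$ larger than all inputs and initial states. While the $h$-coordinates are bounded by $H_0$, all gates lie in $[\beta,1-\beta]$ for some $\beta>0$.

For the GRU, the coordinates of $g$ are then bounded by $H_0-\beta(H_0-1)$, so small noise preserves the bound $H_0$. For the LSTM, the new $h$-coordinates are bounded by $1+2\varepsilon$. The new $c$-coordinates are bounded by $(1+\varepsilon)((1-\beta)|c|+1)+\varepsilon$, which keeps them bounded when $\varepsilon<\beta$.

**Stationary regimes.** For (N3), the derivatives depend only on i.i.d. layers and i.i.d. gains, so they are stationary and ergodic.

For (N1) and (N2), a *stationary regime* is a translation-invariant law of weights, bounded states and noise on $\mathbb Z^2$ that satisfies the network equations. The weights have their prescribed law. The noise of each slice has its prescribed law and is independent of the weights and of all earlier slices.

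To construct one, run the bi-infinite stack from zero states in slice $0$. Its law is invariant under $e_1-e_2$. Average this law over the shifts $e_1,\dots,Te_1$, and take a weak limit point as $T\to\infty$. The limit is translation-invariant. The equations persist by continuity, and independence is preserved by weak limits.

The stationary regimes form a compact convex set. An invariant event agrees almost surely with an event determined by the weights and the slices before any given time. This follows by approximating it with local events and shifting them into the past. Conditioning on it therefore preserves the law and independence of the noise. It also preserves the law of the weights, since that law is ergodic. The conditioned law is thus another stationary regime, so every extreme point is ergodic. QED

## D. Proving the additive explosion

*Proof of Theorem 2.* For $l=0,1$, let $Y_l=X((0,l),(T,l))$. By subadditivity, $\mathbb EY_l\ge T\lambda_{\rm time}$. Put $w=(T,1)+2r$. Applying Lemma 2 to each of the two layers, between $-r$ and $(T,1)+r$, gives

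$$F(w)\ge\mathbb E\max(Y_0,Y_1)-C\ge T\lambda_{\rm time}+\tfrac12\mathbb E|Y_0-Y_1|-C .\tag{8}$$

We claim that $\mathbb E|Y_0-Y_1|\ge c\sqrt T$ for $T\ge2$. Mark the sites $(2j,0)$ for $1\le j\le q=\lfloor T/2\rfloor$. Condition on the weights and on all unmarked gains. In (N1), also condition on all unmarked pre-activations. In (N2), also condition on all states. This fixes every $\bar A_v,\bar B_v$.

The marked gain vectors are now independent and have densities. For (N3) this is immediate. For (N1) it follows from the factorization (7), because no marked site feeds another and no two feed a common site. For (N2), one can generate all states first and then draw the gains independently, each uniformly on the interval compatible with its equation. In each case, the conditional law is the same function of nearby variables for every $j$.

Condition further on the ratios between the gains within each marked site. The variables $\ell_j=\log|\xi_{((2j,0),1)}|$ remain independent and non-degenerate. A common scalar factors out of a matrix product, so

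$$Y_0-Y_1=\sum_j\ell_j+Z,$$

where $Z$ is fixed by the conditioning. Let $\ell_j'$ be conditionally independent copies. Symmetrization and the Khintchine and Cauchy–Schwarz inequalities give

$$\mathbb E|Y_0-Y_1|\ge\tfrac12\mathbb E\Big|\sum_j(\ell_j-\ell_j')\Big|\ge\frac{c}{\sqrt q}\sum_j\mathbb E|\ell_j-\ell_j'| .$$

By stationarity, all summands equal the same positive constant. This proves the claim.

Applying (5) to many copies of $w$ with fixed slack gives $\Lambda(w+2r)\ge F(w)-C$. Put

$$G(d)=\Lambda(d)-d_1\lambda_{\rm time}-d_2\lambda_{\rm depth}.$$

This function is non-negative, homogeneous and superadditive, and hence non-decreasing in each coordinate. By (8),

$$G(T+4n,\,1+4n)\ge c\sqrt T-C .$$

Scaling and monotonicity give $G(d)\ge c'\sqrt{d_1d_2}$ when $d_1/d_2$ is large. The same argument with the axes exchanged covers large $d_2/d_1$. Monotonicity and homogeneity then make $G$ positive everywhere, and continuity handles the remaining compact range of directions. QED

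## E. Removing stationarity

*Proof of Theorem 3.* We show that each sufficiently separated bad scale increases a bounded quantity, as in quantitative differentiation [21]. Constants may depend on $w$.

Let $\langle\cdot\rangle$ denote expectation followed by averaging over $u\in[0,N)^2$. Put

$$\phi(m)=\langle X(u,u+mw)\rangle/m.$$

By (3), $|\phi|\le C$.

Let $m/m'$ be large. Apply Lemma 4 between $u$ and $u+mw$, with

$$q=\Big\lfloor\frac{m-14n^2|w|m'}{m'+2n}\Big\rfloor$$

copies of $m'w$ and with $z'=7n^2|w|m'(1,1)$. Since $2r\le2nw$, the remainder $z''$ is large enough. The quantities $q$, $m-qm'$ and $|z'|+|z''|$ are all at most $C(m'+m/m')$.

The offsets $p_{ij}-u$ do not depend on $u$, and they lie between $0$ and $mw$. Shifting the averaging box by such an offset changes a fraction $O(m/N)$ of its sites. By (3),

$$\langle X(p_{ij},p_{ij}+m'w)\rangle\ge m'\phi(m')-Cm'm/N .$$

Summing over the blocks and using (4), we obtain

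$$\frac{\langle\log\kappa(J(u,u+mw))\rangle}m\le n\big(\phi(m)-\phi(m')\big)+C\Big(\frac1{m'}+\frac{m'}m+\frac mN\Big).\tag{9}$$

Choose $\Gamma=C'/\delta$ so large that (9) applies, with last term at most $\delta/2$, whenever $m'\ge\Gamma$ and $\Gamma m'\le m\le N/\Gamma$.

Among the bad integers in $[\Gamma,N/\Gamma]$, let $m_1$ be the smallest. Let $m_{j+1}$ be the smallest that is at least $\Gamma m_j$. By (9),

$$\phi(m_{j+1})-\phi(m_j)\ge\frac{\delta}{2n}.$$

Since $\phi$ is bounded, this sequence has at most $C/\delta$ terms. Every bad integer lies in $[1,\Gamma)$, in $(N/\Gamma,N]$, or in some $[m_j,\Gamma m_j)$. Each of these intervals contributes at most $1+\log\Gamma$ to $\sum1/m$. QED

## F. The spectrum at fixed depth

*Proof of Theorem 4.* Restrict $\Phi$ to layers $0,\dots,L$. Its one-step matrices are stationary, ergodic, bounded and block triangular. Their log-determinants are integrable, and hence so are the log-norms of their inverses. By Fact 2, for fixed integers $t,t'$,

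$$\tfrac1T\log\|\wedge^k\Phi(t,T+t')\|\to\mu_1+\dots+\mu_k\quad\text{almost surely}.\tag{10}$$

The matrix $J=J(0,(T,L))$ is a submatrix of $\Phi(0,T+L)$. Thus $\|\wedge^kJ\|\le\|\wedge^k\Phi(0,T+L)\|$.

For the lower bound, let $S$ be any set of $k\le n$ neurons in slice $L+1$, with $k_l$ of them in layer $l$. Start tokens on neurons $1,\dots,k$ of site $0$. At step $l+1$, for $0\le l<L$, the group in layer $l$ leaves $k_l$ tokens there and sends the rest to layer $l+1$. Lower groups wait. At step $L+1$, every group moves within its layer onto its neurons in $S$. Since all minors are live, these steps are legal.

The reversed construction joins any $k$-set $S'$ in slice $T-1$ to neurons $1,\dots,k$ of site $(T,L)$. Apply Lemma 1 and (2), and add the losses over the finitely many pairs $S,S'$. The norm of an exterior power is at most a constant times the largest minor, so for $T>L+2$,

$$\log\|\wedge^kJ\|\ge\log\|\wedge^k\Phi(L+1,T-1)\|-R,\qquad \mathbb ER\le C(n,K,L).$$

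By (10), $T^{-1}\log(s_1\cdots s_k)\to\mu_1+\dots+\mu_k$ in probability. Subtracting the statement for $k-1$ proves the theorem. QED

## G. Proving the power-law bound

*Proof of Theorem 5.* Constants may depend on the model and on $\gamma$. Put $m=\lceil N^{2/3}\log N\rceil$ and $p=\log N$.

We first show that blocks are concentrated. Fix $w\ge0$ with $1\le|w|\le m$, and let $X=X(0,w)$. For each slice $1\le t\le|w|$, write

$$J(0,w)=\sum_x\xi_xQ_x.$$

The sum has at most $n(m+1)$ terms, and the matrices $Q_x$ do not depend on the gains of slice $t$. Let $X^t$ be the logarithm of the largest absolute entry among these matrices.

We have $X-X^t\le\log(Kn^2(m+1))$. Given the other slices, one entry of $J(0,w)$ is a linear form in the gains of slice $t$, with a coefficient of modulus $e^{X^t}$. The density bound therefore gives $\mathbb P(X-X^t<-s)\le Ce^{-s}$. Hence $\|X-X^t\|_p\le C\log N$.

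Let $\mathbb E_t$ denote conditional expectation given the gains up to slice $t$. By independence,

$$(\mathbb E_t-\mathbb E_{t-1})X=(\mathbb E_t-\mathbb E_{t-1})(X-X^t).$$

Fact 3 yields $\|X-F(w)\|_p\le C\sqrt m(\log N)^{3/2}$. There are at most $(N+1)^4$ blocks between $0$ and $v$, and $(N+1)^{4/p}$ is bounded. The maximal deviation over all blocks of length at most $m$ thus has mean at most $C\sqrt m(\log N)^{3/2}$.

Now cut every path from $0$ to $v$ at slices $m,2m,\dots$, into $q=\lceil N/m\rceil$ pieces. This writes $J(0,v)$ as a sum of at most $(m+1)^q$ products of block Jacobians. Choose deterministic displacements $w_1,\dots,w_q$ that maximize $\sum_jF(w_j)$ among these decompositions. The triangle inequality and the concentration bound give

$$F(v)\le\sum_jF(w_j)+Cq\sqrt m(\log N)^{3/2}.\tag{11}$$

Put $k=\lceil32n^2/\gamma\rceil$. For large $N$ we have $2k<q\le2N/m\le m$. Delete the $k$ blocks with largest first coordinate and the $k$ blocks with largest second coordinate, where the two lists may overlap. The deleted displacement is at least

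$$(k/q)\,v\ge16n^2m(1,1).$$

The remaining blocks therefore have slack $z\ge14n^2m(1,1)$, with $|z|\le2km$. The deletion changes $\sum_jF(w_j)$ by at most $Cm$. Combining (4), (5) and (11),

$$\mathbb E\log\kappa(J(0,v))\le C\big(m+Nm^{-1/2}(\log N)^{3/2}\big)\le CN^{2/3}\log N .$$

QED

## H. Known results used in the proofs

**Fact 1.** If $f$ is real-analytic and not identically zero on a connected real-analytic manifold, then $\log|f|$ is locally integrable. This is a standard consequence of the Weierstrass preparation theorem.

**Fact 2** [22, 23]. Let $(M_t)$ be stationary and ergodic invertible matrices with $\mathbb E\log^+\|M_t^{\pm1}\|<\infty$. Then $T^{-1}\log\|\wedge^k(M_T\cdots M_1)\|$ converges almost surely to the sum of the $k$ largest Lyapunov exponents. If the matrices share a block triangular form, their exponents are those of the diagonal blocks, counted with multiplicity.

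**Fact 3** [24]. For martingale differences $U_t$ and $p\ge2$,

$$\Big\|\sum_tU_t\Big\|_p^2\le(p-1)\sum_t\|U_t\|_p^2 .$$
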